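# On the convergence of adaptive proximal gradient methods: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latafat, Themelis and Patrinos introduced adaPG$^{q,r}$, a family of linesearch-free proximal gradient methods for convex problems whose smooth part has a locally Lipschitz gradient. We give a short, self-contained proof of their convergence theorem, including its version with time-varying parameters. The key observation is that the stepsize times the current subgradient stays bounded, even when the stepsizes do not. We recover convergence of the whole sequence, the rate, and the lower bound on the stepsizes. This bound has the published constant when $r\le1$. For $r>1$ we show that the published constant is incorrect and determine the missing factor. As a by-product, the iterates converge even when the gradient is merely continuous.

## 1 Introduction

Many convex optimization problems take the form

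$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x),\tag{P}
$$

where $f$ is differentiable and $g$ has a tractable proximal mapping (see Assumption 2.2). The proximal gradient (PG) method alternates a gradient step on $f$ with a proximal step on $g$. When $\nabla f$ is only locally Lipschitz continuous, its stepsizes are traditionally found by backtracking.

Malitsky and Mishchenko [4] showed for $g=0$ that past gradients already determine a safe stepsize. Proximal versions followed in [3, 5], and Latafat, Themelis and Patrinos [2] unified and enlarged these rules. Their update uses the curvature estimates

$$
\ell_k:=\frac{\langle y^k,d^k\rangle}{\|d^k\|^2},\quad L_k:=\frac{\|y^k\|}{\|d^k\|},
\qquad\text{where}\quad d^k:=x^k-x^{k-1},\quad y^k:=\nabla f(x^k)-\nabla f(x^{k-1}).
$$

We set $0/0=0$, $a/0=\infty$ for $a>0$, and $[t]_+=\max\{0,t\}$. Convexity of $f$ and the Cauchy–Schwarz inequality give $0\le\ell_k\le L_k$.

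> **adaPG$^{q,r}$** [2]. Choose $x^{-1}\in\mathbb R^n$ and $\gamma_0=\gamma_{-1}>0$, and let $x^0=\operatorname{prox}_{\gamma_0g}(x^{-1}-\gamma_0\nabla f(x^{-1}))$. For $k=0,1,\dots$ set
> $$
> \begin{aligned}
> \gamma_{k+1}&=\gamma_k\min\left\{\sqrt{\frac1q+\frac{\gamma_k}{\gamma_{k-1}}},\ \sqrt{\frac{1-r/q}{[\gamma_k^2L_k^2+2(r-1)\gamma_k\ell_k-(2r-1)]_+}}\right\},\\
> x^{k+1}&=\operatorname{prox}_{\gamma_{k+1}g}\bigl(x^k-\gamma_{k+1}\nabla f(x^k)\bigr).
> \end{aligned}
> $$

Our purpose is a short proof of the following theorem, in which

$$
\kappa(r):=1\quad\text{for }r\le1,\qquad \kappa(r):=\frac{\sqrt{2r-1}}{r}\quad\text{for }r>1.
$$

**Theorem 1.1.** *Let Assumption 2.2 hold, and run adaPG$^{q,r}$ with $q>r\ge\frac12$.*

*(i) The sequence $(x^k)$ converges to a point $x^\star\in\arg\min\varphi$.*

*(ii) Let $L_{f,\mathcal V}>0$ be a Lipschitz modulus of $\nabla f$ on a compact convex set $\mathcal V$ containing $x^{-1},x^0,\dots$. If $q\le\frac12(3+\sqrt5)$, then*

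$$
\gamma_k\ge\gamma_{\min}:=\kappa(r)\sqrt{\frac{1-r/q}{\max\{1,q\}}}\,\frac1{L_{f,\mathcal V}}
\qquad\text{for all }k\ge2\Bigl\lceil\log_{1+1/q}\frac1{\gamma_0L_{f,\mathcal V}}\Bigr\rceil_+.
$$

*(iii) For all $K\ge1$, with $\mathcal U_1$ as in (2.5),*

$$
\min_{0\le k\le K}\varphi(x^k)-\min\varphi\le\frac{\mathcal U_1(x^\star)}{\sum_{k=1}^{K+1}\gamma_k}.
$$

This is [2, Thm. 1.1], except that the factor $\kappa(r)$ does not appear there. The two statements agree for $r\le1$, which covers every parameter choice recommended in [2]. For $r>1$ the bound without this factor is false in general. Example B.1 disproves it on a one-dimensional quadratic, and shows that no larger function of $r$ can replace $\kappa$. We obtain Theorem 1.1 from the corresponding result for time-varying parameters, Theorem 2.8.

The delicate assertion is (i). The Lyapunov function contains the product of a stepsize and a cost gap. Since the stepsizes may be unbounded, it is not evident that this product is small near a solution. Earlier work deals with unbounded stepsizes as follows.

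- The proof in [2] finds an optimal limit point using a lemma on perturbed recursions for the stepsize ratios. It then argues by contradiction, through four claims on subsequences and the construction of a subsequence of record stepsizes.
- The proof of [3, Thm. 2.3], for a single rule, treats bounded and unbounded stepsizes separately. In the unbounded case it also builds a record subsequence, and bounds $\gamma_kL_k$ along a shift of it.
- The analyses in [5, 6], again for particular rules, keep an extra nonnegative term in the descent inequality and exploit it in a further argument that uses Lipschitz continuity. The method of [10] is a different one, which uses function values and has a margin of decrease built in.

We show that the product in question is at most a constant times the distance to a solution, *at every iteration*. This takes no additional estimate, because it can be read off an intermediate term of the descent inequality. It then suffices to find two consecutive iterates near the same solution. The recursion lemma, the record subsequence and the extra summable terms are all unnecessary.

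The other ingredients are known, and we reprove them. The Lyapunov function and the scheme of the stepsize bound come from [2], and the telescoping for the rate from [4, 5]. The Opial-type argument [8] and the distinction between bounded and unbounded stepsizes are used as in [3].

Finally, our proof needs Lipschitz continuity only for the stepsize bound. A few more lines therefore give convergence for every continuously differentiable convex $f$ (Section 3). For locally Hölder gradients, with $r=q/2$ and $q\in[1,2]$, convergence was established in [7, 9].

## 2 A short analysis of the general adaptive framework

Consider PG iterations with positive stepsizes,

$$
x^{k+1}=\operatorname{prox}_{\gamma_{k+1}g}\bigl(x^k-\gamma_{k+1}\nabla f(x^k)\bigr),\qquad k\ge-1.\tag{2.1}
$$

For $k\ge0$, the optimality condition defining $x^k$ reads $-d^k/\gamma_k-\nabla f(x^{k-1})\in\partial g(x^k)$. Accordingly, we define

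$$
u^k:=y^k-\frac{d^k}{\gamma_k}\in\nabla f(x^k)+\partial g(x^k)=\partial\varphi(x^k)
\qquad\text{and}\qquad s_k:=\gamma_{k+1}\|u^k\|.\tag{2.2}
$$

A PG step obeys the same two estimates as a subgradient step along $u^k$. This goes back to the proximal analysis in [5]; see also [6, §4.1] and [10, Lem. 1]. The few lines of proof are in Appendix A.

**Lemma 2.1** (subgradient-type estimates). *Let $f$ be convex and differentiable, and let $g$ be proper, lower semicontinuous (lsc) and convex. For every $k\ge0$ and $x\in\operatorname{dom}\varphi$, the iterates (2.1) satisfy*

$$
\|d^{k+1}\|\le s_k
\qquad\text{and}\qquad
\tfrac12\|x^{k+1}-x\|^2+\gamma_{k+1}\bigl(\varphi(x^k)-\varphi(x)\bigr)\le\tfrac12\|x^k-x\|^2+\tfrac12s_k^2.
$$

The hypotheses and the algorithm below are those of [2, §2].

**Assumption 2.2** (problem (P)).

- A1. $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla f$ is locally Lipschitz continuous.
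- A2. $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is a proper lsc convex function.
- A3. $\arg\min\varphi\neq\emptyset$.

> **Algorithm 1** (adaptive PG with time-varying parameters [2])
>
> *Require:* $x^{-1}\in\mathbb R^n$, $\gamma_0>0$, $\frac12<q_{\min}\le q_{\max}$, and $0<\xi_{\min}\le2q_{\min}-1$.
>
> *Initialize:* $x^0$ by (2.1), $\rho_0=1$, $q_0\in[q_{\min},q_{\max}]$, and $\xi_0\ge\xi_{\min}$.
>
> *For* $k=0,1,\dots$
>
> 1. Pick $\xi_{k+1}\ge\xi_{\min}$ and $q_{k+1}\in[q_{\min},q_{\max}]$ with
> $$r_{k+1}:=\frac{q_{k+1}}{1+\xi_{k+1}}\ge\frac12\qquad\text{and}\qquad q_{k+1}\le\begin{cases}q_k&\text{if }\gamma_k\ell_k<1,\\ q_k+1&\text{otherwise.}\end{cases}$$
> 2. With $D_k:=\gamma_k^2L_k^2+2(r_{k+1}-1)\gamma_k\ell_k-(2r_{k+1}-1)$, define $\rho_{k+1}>0$ by
> $$\rho_{k+1}^2=\min\left\{\frac{1+q_k\rho_k}{q_{k+1}},\ \frac{\xi_k}{(1+\xi_{k+1})[D_k]_+}\right\}.\tag{2.3}$$
> 3. Set $\gamma_{k+1}=\rho_{k+1}\gamma_k$ and compute $x^{k+1}$ by (2.1).

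**Remark 2.3** (constant parameters). AdaPG$^{q,r}$ is the instance $q_k\equiv q_{\min}=q_{\max}=q$ and $\xi_k\equiv\xi_{\min}=q/r-1$.

From now on, all sequences are generated by Algorithm 1. For $k\ge1$ we have

$$
\xi_k\le2q_{\max}-1\qquad\text{and}\qquad\rho_k\le\bar\rho:=\frac{1+q_{\max}}{q_{\min}}.\tag{2.4}
$$

The first bound follows from $r_k\ge\frac12$. The second follows by induction from $\rho_0=1\le\bar\rho$, since $(1+q_{\max}\bar\rho)/q_{\min}\le\bar\rho^2$.

Write $P_k:=\varphi(x^k)-\min\varphi$ and $w_k:=q_k\rho_k\gamma_k$. For $x^\star\in\arg\min\varphi$ and $k\ge1$, the Lyapunov function of [2] is

$$
\mathcal U_k(x^\star):=\tfrac12\|x^k-x^\star\|^2+(\gamma_k+w_k)P_{k-1}+\tfrac{\xi_k}2\|d^k\|^2.\tag{2.5}
$$

We prove its decrease in two steps. The first holds for arbitrary stepsizes, and the second comes from the stepsize rule. The quantity between them, which resembles the potential used for a different method in [10], yields the key estimate (2.7).

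**Theorem 2.4** (descent in two steps). *Let Assumption 2.2 hold and let $x^\star\in\arg\min\varphi$. For every $k\ge1$, one has $\delta_k:=\gamma_k+w_k-w_{k+1}\ge0$ and*

$$
\mathcal U_{k+1}(x^\star)\le\tfrac12\|x^k-x^\star\|^2+w_{k+1}P_k+\tfrac{1+\xi_{k+1}}2s_k^2\le\mathcal U_k(x^\star)-\delta_kP_{k-1}.\tag{2.6}
$$

*Consequently $(x^k)$ is bounded, and for all $k,K\ge1$,*

$$
\gamma_{k+1}P_k\le\sqrt{2\,\mathcal U_1(x^\star)}\,\|x^k-x^\star\|,\tag{2.7}
$$

$$
\min_{0\le i\le K}P_i\le\frac{\mathcal U_1(x^\star)}{\sum_{i=1}^{K+1}\gamma_i}.\tag{2.8}
$$

*Proof.* Since $w_{k+1}=q_{k+1}\rho_{k+1}^2\gamma_k$, the first term in (2.3) gives $\delta_k\ge0$. The left inequality in (2.6) is immediate from Lemma 2.1.

For the right one, substitute $\gamma_ku^k=\gamma_ky^k-d^k$ to see that

$$
\gamma_k^2\|u^k\|^2+2r_{k+1}\gamma_k\langle u^k,d^k\rangle=D_k\|d^k\|^2.
$$

Multiplying by $\frac12(1+\xi_{k+1})\rho_{k+1}^2$ and using the second term in (2.3), we get

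$$
\tfrac{1+\xi_{k+1}}2s_k^2+w_{k+1}\langle u^k,d^k\rangle\le\tfrac{\xi_k}2\|d^k\|^2.
$$

As $u^k\in\partial\varphi(x^k)$, we have $\langle u^k,d^k\rangle\ge P_k-P_{k-1}$, and (2.6) follows.

The middle expression in (2.6) is thus at most $\mathcal U_1(x^\star)$. Hence both $\|x^k-x^\star\|$ and $s_k$ are at most $\sqrt{2\,\mathcal U_1(x^\star)}$. The subgradient inequality gives $\gamma_{k+1}P_k\le s_k\|x^k-x^\star\|$, which proves (2.7).

Finally, summing (2.6) gives

$$
\sum_{k=1}^K\delta_kP_{k-1}+(\gamma_{K+1}+w_{K+1})P_K\le\mathcal U_1(x^\star).
$$

The coefficients on the left are nonnegative and add up to $w_1+\sum_{k=1}^{K+1}\gamma_k$, whence (2.8). ∎

By (2.7), every term of the Lyapunov function is small once two consecutive iterates are close to $x^\star$. This is all that convergence requires.

**Theorem 2.5** (convergence of the whole sequence). *Let Assumption 2.2 hold. If $\inf_kP_k=0$, then $(x^k)$ converges to some $x^\star\in\arg\min\varphi$, and $\mathcal U_k(x^\star)\searrow0$.*

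*Proof.* Solutions are fixed points of (2.1), so $\inf_kP_k=0$ implies $\liminf_kP_k=0$. Since $(x^k)$ is bounded and $\varphi$ is lsc, there is an optimal limit point $x^\star$. If $x'$ is any optimal limit point, the convergent sequence

$$
\mathcal U_k(x^\star)-\mathcal U_k(x')=\tfrac12\|x^k-x^\star\|^2-\tfrac12\|x^k-x'\|^2
$$

has both $\pm\frac12\|x^\star-x'\|^2$ as limit points, so $x'=x^\star$. Therefore $x^k\to x^\star$ along every subsequence on which $P_k\to0$.

Next, there is an infinite index set $J$ along which both $x^k\to x^\star$ and $x^{k+1}\to x^\star$.

- If $(\gamma_k)$ is unbounded, choose $J$ so that $\gamma_{k+2}\to\infty$. Then $\gamma_{k+1}\to\infty$ by (2.4), and so $P_k\to0$ and $P_{k+1}\to0$ by (2.7).
- If $(\gamma_k)$ is bounded, choose $J$ so that $x^k\to x^\star$. Proximal mappings are nonexpansive [1, Prop. 12.28], so $\|x^{k+1}-x^\star\|\le\|x^k-x^\star\|+\gamma_{k+1}\|\nabla f(x^k)-\nabla f(x^\star)\|\to0$.

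By (2.4) and (2.7), each term of

$$
\mathcal U_{k+1}(x^\star)=\tfrac12\|x^{k+1}-x^\star\|^2+(1+q_{k+1}\rho_{k+1})\,\gamma_{k+1}P_k+\tfrac{\xi_{k+1}}2\|x^{k+1}-x^k\|^2
$$

vanishes along $J$. Monotonicity then gives $\frac12\|x^k-x^\star\|^2\le\mathcal U_k(x^\star)\searrow0$. ∎

In view of (2.8), it remains to bound the stepsizes from below. Let

$$
r_{\min}:=\inf_{k\ge1}r_k\qquad\text{and}\qquad c:=\kappa(r_{\min})\sqrt{\frac{\xi_{\min}r_{\min}}{q_{\max}}}.
$$

Note that $0<c<1$, because $c^2\le\xi_1r_1/q_1=\xi_1/(1+\xi_1)$.

**Lemma 2.6.** *Let $f$ be convex and differentiable. If the second term attains the minimum in (2.3), then $\gamma_{k+1}L_k\ge c$.*

*Proof.* Here $D_k>0$. Put $a=\gamma_kL_k$ and $r=r_{k+1}$. If $r\le1$, then $D_k\le a^2$. If $r>1$, then $\ell_k\le L_k$ and the AM–GM inequality give

$$
D_k\le a^2+2(r-1)a-(2r-1)\le a^2+\frac{(r-1)^2}{2r-1}a^2=\frac{r^2}{2r-1}a^2.
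$$

In both cases $D_k\le a^2/\kappa(r)^2$. The function $r\kappa(r)^2$ is increasing, since it equals $r$ for $r\le1$ and $2-1/r$ for $r>1$. Hence

$$
\gamma_{k+1}^2L_k^2=\frac{\xi_k\,r\,a^2}{q_{k+1}D_k}\ge\frac{\xi_{\min}\,r\kappa(r)^2}{q_{\max}}\ge c^2.\qquad∎
$$

Small stepsizes can therefore only come from the first term in (2.3). The following constant from [2] measures how much that term can shrink them.

**Definition 2.7.** For $\varepsilon>0$, let $\varrho_1=\sqrt\varepsilon$ and $\varrho_{t+1}=\sqrt{\varepsilon+\varrho_t}$, and set $\mathrm m(\varepsilon):=\prod_{t\ge1}\min\{1,\varrho_t\}$.

The sequence $(\varrho_t)$ increases to $\frac12(1+\sqrt{1+4\varepsilon})>1$, so only finitely many factors differ from $1$. If $1/\varepsilon\le\frac12(3+\sqrt5)$, then $\varrho_2\ge1$ and $\mathrm m(\varepsilon)=\sqrt{\min\{1,\varepsilon\}}$.

**Theorem 2.8** (convergence of Algorithm 1). *Let Assumption 2.2 hold. Then $(x^k)$ converges to some $x^\star\in\arg\min\varphi$, $\mathcal U_k(x^\star)\searrow0$, and the rate (2.8) holds. Moreover, with $L_{f,\mathcal V}$ as in Theorem 1.1,*

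$$
\gamma_k\ge\mathrm m\Bigl(\frac1{q_{\max}}\Bigr)\frac{c}{L_{f,\mathcal V}}
\qquad\text{for all }k\ge k_0:=2\Bigl\lceil\log_{1+1/q_{\max}}\frac1{\gamma_0L_{f,\mathcal V}}\Bigr\rceil_+.
$$

*Proof.* The iterates are bounded by Theorem 2.4, so $L:=L_{f,\mathcal V}$ exists and $\ell_i\le L_i\le L$ for all $i\ge0$. Let $\varepsilon=1/q_{\max}$, and call an index $i$ *short* if $\gamma_iL<c$.

If $i\ge1$ is short, Lemma 2.6 forces $\rho_i^2=(1+q_{i-1}\rho_{i-1})/q_i\ge\varepsilon$. If $i-1$ is short as well, then $\gamma_{i-1}\ell_{i-1}<1$, so $q_i\le q_{i-1}$ and

$$
\rho_i^2\ge\varepsilon+\rho_{i-1}.\tag{2.9}
$$

Fix $k\ge k_0$. The indices $0,\dots,k$ cannot all be short, since $\rho_0=1$ and (2.9) would then give $\gamma_kL\ge(1+\varepsilon)^{k/2}\gamma_0L\ge1>c$. Let $j\le k$ be the last one that is not short. The two bounds on $\rho_i$ give, by induction, $\rho_{j+t}\ge\varrho_t$ for $1\le t\le k-j$. Thus

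$$
\gamma_k\ge\gamma_j\prod_{t=1}^{k-j}\varrho_t\ge\frac cL\,\mathrm m(\varepsilon).
$$

In particular $\sum_k\gamma_k=\infty$, so $\inf_kP_k=0$ by (2.8), and Theorem 2.5 applies. ∎

This is the general convergence theorem of [2, §2], with the same constant whenever $r_{\min}\le1$ and with the correcting factor $\kappa(r_{\min})$ otherwise.

*Proof of Theorem 1.1.* Apply Theorem 2.8 with the parameters of Remark 2.3. Then $c=\kappa(r)\sqrt{1-r/q}$, and $\mathrm m(1/q)=1/\sqrt{\max\{1,q\}}$ when $q\le\frac12(3+\sqrt5)$. ∎

## 3 Convergence without Lipschitz continuity

The proofs of Theorems 2.4 and 2.5 use only continuity of $\nabla f$. Without a Lipschitz modulus the stepsizes may vanish, but in that case Lemma 2.6 supplies small subgradients. A similar distinction is made for Hölder gradients in the proof of [9, Thm. 4].

**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable, and let A2 and A3 hold. Then the iterates of Algorithm 1 converge to some $x^\star\in\arg\min\varphi$, and $\mathcal U_k(x^\star)\searrow0$.*

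*Proof.* By Theorem 2.5 it suffices to show that $\inf_kP_k=0$. This follows from (2.8) unless $\gamma_k\to0$, which we now assume. Then $w_k\to0$ by (2.4). Whenever the first term attains the minimum in (2.3), we have $w_{k+1}=w_k+\gamma_k>w_k>0$, which cannot hold for all large $k$. By Lemma 2.6, there is thus an infinite set $J$ on which

$$
c\|d^k\|\le\gamma_{k+1}\|y^k\|.
$$

The iterates are bounded, and hence so is $(y^k)$. Therefore $d^k\to0$ along $J$, and $y^k\to0$ along $J$ by uniform continuity of $\nabla f$ on compact sets. By (2.2) and (2.4), $\|u^k\|\le(1+\bar\rho/c)\|y^k\|$ on $J$. For any solution $\bar x$ we conclude that $P_k\le\|u^k\|\|x^k-\bar x\|\to0$ along $J$. ∎

## 4 Conclusions

Splitting the descent inequality of adaptive PG into two steps shows that $\gamma_{k+1}\|u^k\|$ is bounded. With this fact, convergence of the whole sequence reduces to finding two consecutive iterates near a solution, for constant and time-varying parameters alike.

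Theorems 2.4 and 2.5 use (2.3) only as an upper bound. They therefore also give convergence for any smaller positive stepsizes with a divergent sum. It would be interesting to see whether the same observation shortens the analysis of the adaptive primal-dual methods in [3].

## A Proof of Lemma 2.1

Let $\varphi_k:=f(x^k)+\langle\nabla f(x^k),\cdot-x^k\rangle+g$. By (2.2) and convexity of $f$,

$$
\varphi(x^k)+\langle u^k,\cdot-x^k\rangle\le\varphi_k\le\varphi.
$$

The point $x^{k+1}$ minimizes the $1$-strongly convex function $h:=\gamma_{k+1}\varphi_k+\frac12\|\cdot-x^k\|^2$, so $h(x^{k+1})+\frac12\|x^{k+1}-x\|^2\le h(x)$. Bounding $\varphi_k$ from below on the left and from above on the right gives

$$
\gamma_{k+1}\bigl(\varphi(x^k)-\varphi(x)\bigr)-s_k\|d^{k+1}\|+\tfrac12\|d^{k+1}\|^2+\tfrac12\|x^{k+1}-x\|^2\le\tfrac12\|x^k-x\|^2.
$$

Taking $x=x^k$ yields the first claim. The second follows from $-s_k\|d^{k+1}\|+\frac12\|d^{k+1}\|^2\ge-\frac12s_k^2$. ∎

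## B Sharpness of the stepsize bound

**Example B.1** (the factor $\kappa$ is necessary). Let $1<r<q\le\frac12(3+\sqrt5)$. Apply adaPG$^{q,r}$ on $\mathbb R$ with

$$
f(x)=\tfrac12x^2,\qquad g=0,\qquad x^{-1}=1,\qquad\gamma_0=\frac{2r-1}{r-1}>2.
$$

We may take $L_{f,\mathcal V}=1$, so $k_0=0$. For $k=0,1$ we have $\ell_k=L_k=1$ and $D_k=(\gamma_k-1)(\gamma_k+2r-1)$. In particular $D_0=\gamma_0^2/\kappa(r)^2$, which gives

$$
\gamma_1=\kappa(r)\sqrt{1-r/q}=c<1.
$$

Then $D_1<0$, and therefore

$$
\gamma_2=c\sqrt{\frac1q+\frac c{\gamma_0}}=\gamma_{\min}\sqrt{1+\frac{qc}{\gamma_0}}.
$$

As $q\searrow r$ we have $c\to0$, so $\gamma_2/\gamma_{\min}\to1$. Hence $\kappa(r)$ cannot be replaced in Theorem 1.1(ii) by any larger number depending only on $r$, and in particular not by $1$.

For a concrete instance, take $(q,r)=(\frac94,2)$. Then $\gamma_0=3$ and $c^2=\frac1{12}<\frac19$, so

$$
\gamma_2^2<\frac1{12}\Bigl(\frac49+\frac19\Bigr)=\frac5{108}<\frac4{81}=\frac{1-r/q}{q},
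$$

contrary to the bound stated in [2, Thm. 1.1]. The one-step estimate in [2] is proved under the condition $\gamma_k\ell_k<1$. It is then also applied at the step that begins a run of small stepsizes, where this condition may fail. Lemma 2.6 covers that step. The convergence and rate statements of [2] are unaffected.

**Remark B.2** (the set $\mathcal V$ must contain $x^{-1}$). Both the proof in [2] and ours use $L_0\le L_{f,\mathcal V}$, and this cannot be avoided. Let $g$ be the indicator of $[-1,1]$, let $f(x)=\frac12x^2+\frac M2[x-1]_+^2$ with $M\ge1$, and take $x^{-1}=2$ and $\gamma_0=1$. All later iterates lie in $[-1,1]$, where $\nabla f$ is $1$-Lipschitz. However, $\ell_0=L_0=1+M/3$, so $\gamma_1\to0$ as $M\to\infty$.
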